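# Interpolated PAC-Bayes Bounds Are Complete, with Leading Constant One

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse for PAC-Bayes bounds that interpolate between the KL divergence and an integral probability metric. Take any one-sided generalisation bound that holds for all posteriors with $m$ examples, whatever its proof. With $C(\gamma)m$ examples, a single interpolated inequality with a data-free prior reproduces it within a factor $1+\gamma$, plus $\gamma$ times the fluctuation of one fixed posterior. The constant $C(\gamma)$ is polynomial in $1/\gamma$ and does not depend on the learning problem. The result therefore covers bounds of constant size and multiplicative bounds, which the loss of a constant factor can make vacuous. The proof constructs low-information brackets for empirical processes from a sequence of entropic transport problems.

## 1 Introduction

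A learning problem consists of a hypothesis space $\mathcal H$, a data space $\mathcal Z$ and a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. For a posterior $\rho$ on $\mathcal H$, let $R(\rho)$ be the risk under the data distribution $D$, and let $\hat R_S(\rho)$ be the empirical risk on a sample $S$. A large family of generalisation bounds assert that, with high probability over $S\sim D^m$,

$$R(\rho)-\hat R_S(\rho)\le B(\rho)\qquad\text{for all }\rho. \tag{1}$$

They differ in the complexity $B$. It may come from the VC dimension, a Rademacher average, a KL divergence (McAllester, 1999; Catoni, 2007), an integral probability metric (IPM; Amit et al., 2022) or a transport cost (Beck et al., 2026).

Viallard et al. (2024) combine several of these complexities through the $(f,\Gamma)$-divergences of Birrell et al. (2022). Their bounds pay an IPM from the posterior to an intermediate distribution, and a divergence from that distribution to the prior. They ask which complexity one should choose, and remark that KL has no evident priority. Upper bounds cannot settle this question, since a complexity not yet considered might do better. We settle it by a converse.

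**Contributions.** We fix one inequality that interpolates between KL and an $L_1$-type IPM, and we prove that it is *complete*. For every valid bound (1), some data-free prior makes this inequality essentially as tight as $B$, after a constant-factor increase of the sample size. The leading constant is arbitrarily close to one. Nothing is assumed about the reverse gap $\hat R_S-R$, and no Lipschitz or capacity condition is needed. The proof rests on a sharp one-sided theorem for centred empirical processes.

**Outline.** Section 2 defines the interpolated bound and Section 3 gives its elementary properties. Section 4 states the converse, and Section 5 applies it to multiplicative and distribution-free bounds. All proofs are in the appendix.

## 2 Notation and Background

**PAC-Bayes framework.** Except in Section 5.2, $\mathcal Z$ is finite and $D$ has full support. No constant depends on $|\mathcal Z|$, and $\mathcal H$ is arbitrary. For a signed measure $x$, write $x[f]=\sum_z x(z)f(z)$. Let $P_S$ be the empirical distribution and let $\ell_\rho=\mathbb E_{h\sim\rho}\,\ell(h,\cdot)$. Thus
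$$R(\rho)-\hat R_S(\rho)=(D-P_S)[\ell_\rho].$$
A prior is *data-free* if it does not depend on the sample. It may depend on $D$.

**Background on interpolation.** We place the prior $\pi$ and the intermediate distribution $\eta$ on the space $\Theta=[-1,1]^{\mathcal Z}$ of surrogate losses. Priors are finitely supported, and $\theta_\eta$ denotes the mean of $\eta$.

**Definition 2.1.** Fix a sample size $n$, a level $\delta\in(0,1)$, and a compact convex set $\mathcal X$ of probability measures containing $D$. The *interpolated bound* is

$$\mathrm{PB}_\pi(\rho;\mathcal X)=\inf_{t>0,\ \eta}\left\{\sup_{x\in\mathcal X}(D-x)[\ell_\rho-t\theta_\eta]+t\left(\frac{\mathrm{KL}(\eta\|\pi)+\ln\frac1\delta}{n}+\mathbb E_{\theta\sim\eta}D[\theta^2]\right)\right\}.$$

The first term is the $\Gamma$-IPM between the laws of $\ell(h,\cdot)$ and $t\theta$, where $\Gamma$ consists of the maps $f\mapsto(D-x)[f]$. The second is a standard PAC-Bayes–Bernstein term. For $\Lambda\ge1$ we use

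$$\mathcal X_\Lambda(S)=\{x\text{ a probability measure}:\ x\le\Lambda(D+P_S)\}.$$

For $\Lambda=1$ and $d=\ell_\rho-t\theta_\eta$, the IPM is at most $D[d_+]+P_S[d_-]$, where $d_\pm=\max(\pm d,0)$. A larger $\Lambda$ gives a larger bound, and hence a stronger converse.

## 3 Elementary Steps Towards Completeness

The interpolated bound depends on the prior only through the exponential moment

$$G_\pi(x)=\mathbb E_{\theta\sim\pi}\exp\big(n(D-x)[\theta]-nD[\theta^2]\big).$$

**Proposition 3.1.** We have
$$\mathrm{PB}_\pi(\rho;\mathcal X)=\max\{(D-x)[\ell_\rho]:\ x\in\mathcal X,\ G_\pi(x)\le1/\delta\}.$$

**Theorem 3.2.** Let $\pi$ be data-free. With probability at least $1-\delta$ over $S\sim D^n$, for all $\rho$ and all $\mathcal X$ containing $P_S$,

$$R(\rho)-\hat R_S(\rho)\le\mathrm{PB}_\pi(\rho;\mathcal X).$$

The same holds when $D$ is the empirical distribution of a finite population and $S$ is drawn from it without replacement.

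**Analysis of the bound.** Theorem 3.2 is a Bernstein form of the recipe of Viallard et al. (2024), and we claim no novelty for it. Both of its terms are needed for a converse.

Suppose first that we remove the IPM by requiring $\ell_\rho-t\theta_\eta$ to be constant. The resulting bound also holds when $D-P_S$ is replaced by a Gaussian vector with the same covariance. Take $D$ uniform and the class of all losses with values in $\{0,a\}$. The Gaussian supremum is then of order $a\sqrt{|\mathcal Z|/n}$, whereas the true gap never exceeds $a$.

Suppose instead that we remove the KL term by requiring $\eta=\pi$. For the losses $z$ and $1-z$ on a uniform bit, the IPM is then of order one for one of the two, whereas the true gap is of order $n^{-1/2}$.

## 4 Completeness of the Interpolated Bound

### 4.1 A Converse for Every One-sided Bound

Put $\kappa=\ln(4/\delta)$ and

$$\beta(\rho)=\sqrt{\frac{\kappa\,\mathrm{Var}_D(\ell_\rho)}{m}}+\frac{\kappa}{m}.$$

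This is the order of Bernstein's bound for one posterior fixed in advance. It contains no complexity term.

**Theorem 4.1.** There is a universal constant $c>0$ with the following property. Let $\gamma\in(0,1]$, $\delta\in(0,1)$ and $\Lambda\ge1$. Let $B$ be any function of the posterior, with values in $[0,\infty]$, such that (1) holds with probability at least $1-c\gamma^4$ at sample size $m$. Then for every

$$n\ge \frac{\Lambda^{11}}{c\,\gamma^{13}}\,m$$

there is a data-free prior $\pi$ such that, with probability at least $1-\delta$ over $S\sim D^n$,

$$\mathrm{PB}_\pi\big(\rho;\mathcal X_\Lambda(S)\big)\le(1+\gamma)B(\rho)+\gamma\beta(\rho)\qquad\text{for all }\rho.$$

**Analysis of the theorem.** The function $B$ may depend on $D$ and need not be convex. It may be the exact quantile of the worst-case gap. It may also be any $f$-divergence, Wasserstein or $(f,\Gamma)$ bound with sample-independent coefficients. Bounds that involve $\hat R_S$, such as the PAC-Bayes-kl inequality, are covered after solving for $\hat R_S$. No such bound can save more than a constant factor in sample size over Definition 2.1, once the slack above is allowed.

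**Scope.** The prior is obtained by a minimax argument, and we give no efficient construction. Both the prior and the interpolated bound involve $D$. Section 5.2 removes this dependence in the transductive setting. Bounds specific to one algorithm, such as stability bounds, are not of the form (1).

**Comparison with literature.** Amit et al. (2022), Viallard et al. (2024) and Beck et al. (2026) recover VC or Rademacher bounds by using them to estimate a Lipschitz constant of the gap. Here the class $\Gamma$ does not depend on $\mathcal H$, $\ell$ or $B$. Audibert and Bousquet (2007) show that PAC-Bayes can reproduce generic chaining upper bounds.

The closest converse is the decomposition theorem for empirical processes (Talagrand, 2021, Theorem 6.8.3), which builds on Bednorz and Latała (2014) and Bednorz and Martynek (2022). It explains the *two-sided* supremum by a chaining part and a part without cancellation, up to a *universal factor*. Both restrictions matter for learning:

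- The reverse gap can be far larger than the gap of interest. For indicators of $m$-point sets in a very large space, $\sup(R-\hat R_S)$ is nearly $0$ while $\sup(\hat R_S-R)$ is nearly $1$.
- A constant factor can erase the statement. The bound $R\le2\hat R_S+\xi$ reads $R-\hat R_S\le(R+\xi)/2$, and doubling the right-hand side makes it trivial.

Park and Pham (2024) obtained first-moment certificates for nonnegative, uncentred processes. Pham (2024) reached the factor $1+\gamma$ for positive selector processes by changing the density by a constant factor, and the form of our statement is modelled on his. To our knowledge, no result with leading constant one was known for general centred processes, where cancellations must also be explained.

### 4.2 The Underlying Theorem on Empirical Processes

Theorem 4.1 follows from the next result by dividing each centred loss by its bound.

**Theorem 4.2.** There is a universal constant $C$ with the following property. Let $\gamma,\delta,\Lambda$ be as above and put $b=m/\kappa$. Let $\mathcal F\ni0$ be a class of functions on $\mathcal Z$ such that

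$$D[f]=0,\quad D[f^2]\le b,\quad |f|\le b\quad(f\in\mathcal F),\qquad \mathbb E_{S'\sim D^m}\sup_{f\in\mathcal F}P_{S'}[f]\le1.$$

If $n\ge C(\Lambda/\gamma)^{11}m$, there is a prior $\pi$ such that, with probability at least $1-\delta$ over $S\sim D^n$,

$$x\in\mathcal X_\Lambda(S)\ \text{ and }\ G_\pi(x)\le1/\delta\quad\Longrightarrow\quad\sup_{f\in\mathcal F}x[f]\le1+\gamma.$$

**Strategy of the proof.** If no prior works, a minimax argument yields a random measure that deviates by $1+\gamma$ along a random $f\in\mathcal F$, yet barely correlates with any function that carries little information about it. We contradict this by finding a low-information function that nearly dominates $f$ and whose mean exceeds that of $f$ by at most about $1$.

A known constant-factor theorem first removes a part of $f$ that becomes negligible at the larger sample size. We then restore the remainder scale by scale, solving an entropic transport problem between $f$ and a Poisson sample at each scale. The optimal values telescope, which gives the constant one. The optimality conditions supply the dominating function. Following a value function across scales is an idea of Zadik (2026), put in transport form by Khribch and Chérief-Abdellatif (2026). Liu (2026) relates entropic transport to chaining.

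## 5 Connections in Statistical Learning

### 5.1 Multiplicative Bounds

Optimistic rates compare $R$ with a multiple of $\hat R_S$, and can hold even when uniform convergence fails. They too always have a PAC-Bayes proof.

**Corollary 5.1.** There is a universal $c'>0$ with the following property. Let $a\ge1$ and $\xi\ge0$. Suppose that, with probability at least $1-c'a^{-4}$ at sample size $m$,
$$R(\rho)\le a\hat R_S(\rho)+\xi(\rho)\qquad\text{for all }\rho.$$
For every $n\ge a^{13}m/c'$, some data-free prior satisfies, with probability at least $1-\delta$ and for all $\rho$,

$$\mathrm{PB}_\pi(\rho;\mathcal X_1(S))\le\Big(1-\frac1{2a}\Big)R(\rho)+\frac{3\xi(\rho)+\kappa/m}{2a}.$$

On this event, the inequality of Theorem 3.2 implies $R(\rho)\le2a\hat R_S(\rho)+3\xi(\rho)+\kappa/m$.

### 5.2 Distribution-free Bounds and Exchangeable Priors

Livni and Moran (2020) show that KL bounds with a distribution-independent prior cannot account for the learnability of thresholds. Exchangeable priors (Catoni, 2007) may instead depend on an unordered supersample $U$, from which the training set is drawn. Combined with interpolation, they recover every distribution-free bound of the form (1).

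**Corollary 5.2.** Let $\mathcal Z$ be arbitrary, and suppose that the hypothesis of Theorem 4.1 holds for every finitely supported $D$. Let $\Lambda\ge2$ be an integer and let $n$ be as in that theorem. For every multiset $U$ of $\Lambda n$ points there is a prior $\pi_U$ such that, with $P_U$ in the role of $D$,

$$\mathrm{PB}_{\pi_U}\big(\rho;\{x\le\Lambda P_U\}\big)\le(1+\gamma)B(\rho)+\gamma\beta(\rho)\qquad\text{for all }\rho.$$

By Theorem 3.2, the left-hand side bounds $(P_U-P_S)[\ell_\rho]$ with probability at least $1-\delta$ when $S$ is a uniformly random $n$-subset of $U$. It depends on neither the split nor the data distribution.

## 6 Conclusion

One KL term and one $L_1$-type IPM suffice to reproduce every uniform one-sided generalisation bound, with leading constant arbitrarily close to one. Among such bounds, choosing a complexity therefore reduces to choosing a prior over surrogate losses. We have not optimised the exponents. The best dependence on $\gamma$ and the efficient construction of the prior remain open.

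---

The appendix has three parts:

1. Appendix A recalls the tools we use.
2. Appendix B proves three lemmas, of which Lemma B.3 is the main one.
3. Appendix C proves the results of the main text.

## A Supplementary Background

The letter $C$ denotes a universal constant that may change from line to line, and $s\lesssim t$ means $s\le Ct$. Mutual information is written $\mathrm I(\cdot\,;\cdot)$.

A *configuration* is a measure on $\mathcal Z$ with values in $\{0,1,2,\dots\}$, and $e_z$ is the unit mass at $z$. A *thinning* keeps the points of a configuration independently. We write $W\sim\mathrm{Poi}(kD)$ when the counts $W(z)$ are independent Poisson variables with means $kD(z)$. Such a $W$ satisfies Mecke's formula

$$\mathbb E[W(z)\Psi(W)]=kD(z)\,\mathbb E\,\Psi(W+e_z).$$

Throughout, $\omega$ is a random variable with finitely many values. An *$\omega$-function* is a random function on $\mathcal Z$ determined by $\omega$. For such an $f$, put

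$$V_k(f)=\sup\ \mathbb E\,(W/k-D)[f],$$

where the supremum is over all couplings of $\omega$ with $W\sim\mathrm{Poi}(kD)$. This quantity is nonnegative and subadditive in $f$. By thinning, it is nonincreasing in $k$.

**Lemma A.1 (change of measure).** Suppose that the law of $(\Xi,\mathcal G)$ has KL divergence at most $I$ from a reference law. Suppose that, under the reference law and given $\mathcal G$, the configuration $\Xi$ is a Poisson process, an i.i.d. sample or a thinning of a fixed configuration, with mean measure $\nu$. Let $\theta$ and $\psi$ be determined by $\mathcal G$, with $|\theta|\le r$ and $0\le\psi\le r$. Then, for $0<\varepsilon\le1$,

$$\mathbb E(\Xi-\nu)[\theta]\le\frac{rI}{\varepsilon}+\frac\varepsilon r\,\mathbb E\nu[\theta^2], \tag{2}$$

$$\mathbb E\,\Xi[\psi]\le2\mathbb E\nu[\psi]+rI,\qquad \mathbb E\nu[\psi]\le2\mathbb E\,\Xi[\psi]+2rI. \tag{3}$$

*Proof.* In all three cases, the conditional mean of $e^{\Xi[\varphi]}$ under the reference law is at most $\exp\nu[e^\varphi-1]$. The Donsker–Varadhan inequality therefore gives
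$$\mathbb E(\Xi-\nu)[\varphi]\le I+\mathbb E\nu[e^\varphi-1-\varphi].$$
Take $\varphi=\varepsilon\theta/r$ and $\varphi=\pm\psi/r$. Then use $e^s-1-s\le s^2$ on $[-1,1]$ and $e^{-s}-1+s\le s/2$ on $[0,1]$. ∎

Unless another reference law is named, we use the product of the marginals, so that $I$ is a mutual information.

**Theorem A.2 (Bousquet; see Boucheron et al., 2013, Theorem 12.5).** Let $Z_1,\dots,Z_N$ be i.i.d. from $D$, and suppose that $D[f]=0$ and $|f|\le b$ for all $f\in\mathcal F$. Put
$$\Sigma_N=\sup_{f\in\mathcal F}\sum_{i\le N}f(Z_i),\qquad \mathsf v=N\sup_{f\in\mathcal F} D[f^2]+2b\,\mathbb E\Sigma_N.$$
Then $\mathrm{Var}\,\Sigma_N\le\mathsf v$, and $\ln\mathbb Ee^{t(\Sigma_N-\mathbb E\Sigma_N)}\le\mathsf vt^2$ for $0\le t\le1/b$.

By Jensen's inequality, $\mathbb E\Sigma_N$ is nondecreasing in $N$ and $\mathbb E\Sigma_N/N$ is nonincreasing.

**Theorem A.3 (Liu and Zadik, 2026, Theorem 2.1).** Let $Y\in\mathbb R^N$ take finitely many values, and put $\varphi_r(y,y')=\sum_i\min(1,(y_i-y_i')^2/r^2)$. Then

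$$\int_0^\infty\inf\big\{\mathrm I(Y;\hat Y)+\mathbb E\varphi_r(Y,\hat Y)\big\}\,dr\lesssim\sup\mathbb E\langle\epsilon,Y\rangle.$$

The infimum is over couplings in which $\hat Y$ has the law of $Y$. The supremum is over couplings of $Y$ with a uniform sign vector $\epsilon$.

By the Donsker–Varadhan formula, the integrand is at least $-\mathbb E_Y\ln\mathbb E_{Y'}e^{-\varphi_r(Y,Y')}$, where $Y'$ is an independent copy of $Y$.

## B Supplementary Results

### B.1 A Decomposition up to Constants

The first lemma adapts the arguments of Bednorz and Martynek (2022) and Talagrand (2021) to a prescribed law of the index.

**Lemma B.1.** Let $f$ be an $\omega$-function with $|f|\le b$, and put $r_j=2^{-j}b$. There are random functions $\theta_j$, $j\ge1$, with $|\theta_j|\le3r_j$, such that $u=f-\sum_j\mathbb E[\theta_j\mid\omega]$ satisfies $|u|\le2b$ and

$$\mathbb ED[|u|]+\sum_{j\ge1}\left(\frac{r_j\,\mathrm I(\theta_j;\omega)}m+\frac{\mathbb ED[\theta_j^2]}{r_j}\right)\lesssim V_m(f)+\frac{\mathbb ED[f^2]}b.$$

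*Proof.* **Step 1: approximating $f$ at each scale.** Let $\Xi\sim\mathrm{Poi}(2mD)$ be independent of $\omega$, with points $z_i$, and put $Y=(f(z_i))_i$. Given $\Xi$, couple uniform signs $\epsilon$ with $Y$ in any way. The points with sign $+1$ form a configuration $W\sim\mathrm{Poi}(mD)$, and
$$\mathbb EW[f]=m\mathbb ED[f]+\tfrac12\mathbb E\langle\epsilon,Y\rangle.$$
Hence $\mathbb E\langle\epsilon,Y\rangle\le2mV_m(f)$.

For $0\le\psi\le1$ we have $\mathbb Ee^{-\Xi[\psi]}=e^{-2mD[1-e^{-\psi}]}\le e^{-mD[\psi]}$. Apply Theorem A.3 given $\Xi$, and then Jensen's inequality in $\Xi$. This gives $\int_0^\infty\Psi(r)\,dr\lesssim mV_m(f)$, where

$$\Psi(r)=-\mathbb E_f\ln\mathbb E_{f'}\exp\big(-mD[\min(1,(f-f')^2/r^2)]\big)$$

and $f'$ is an independent copy of $f$. Since $\Psi$ is nonincreasing, $\sum_{j\ge1}r_j\Psi(r_j)\lesssim mV_m(f)$.

Given $\omega$, draw $f_j$ from the law of $f'$ tilted by this exponential weight at $r=r_j$, independently over $j\ge1$. Put $f_0=0$ and $\psi_j=\min(1,(f-f_j)^2/r_j^2)$. The Gibbs variational formula gives $\mathrm I(f_j;\omega)+m\mathbb ED[\psi_j]\le\Psi(r_j)$ for $j\ge1$. Therefore

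$$\sum_{j\ge0}r_j\left(\frac{\mathrm I(f_j;\omega)}m+\mathbb ED[\psi_j]\right)\lesssim V_m(f)+\frac{\mathbb ED[f^2]}b. \tag{4}$$

**Step 2: chaining with clipping.** Put $g_0=0$. Let $\theta_j$ be $f_j-g_{j-1}$ clipped to $[-3r_j,3r_j]$, and let $g_j=g_{j-1}+\theta_j$. Then $|g_j|\le b$, so $|u|\le2b$.

Fix $z$, and let $J\in\{1,2,\dots,\infty\}$ be the first index with $|f-f_J|>r_J$ at $z$. For $1\le j<J$, induction gives $g_j=f_j$, so
$$\theta_j^2/r_j\le2r_j\psi_j+4r_{j-1}\psi_{j-1}.$$
If $J=\infty$, then $f=\sum_j\theta_j$. Otherwise $\psi_J=1$, $\sum_{j\ge J}\theta_j^2/r_j\le18r_J$ and $|f-\sum_j\theta_j|\le8r_J$. In both cases,

$$\Big|f-\sum_j\theta_j\Big|+\sum_j\theta_j^2/r_j\lesssim\sum_{j\ge0}r_j\psi_j.$$

Conditional independence gives $\mathrm I(\theta_j;\omega)\le\sum_{i\le j}\mathrm I(f_i;\omega)$, so $\sum_jr_j\mathrm I(\theta_j;\omega)\le2\sum_ir_i\mathrm I(f_i;\omega)$. Jensen's inequality and (4) finish the proof. ∎

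### B.2 Refreshing the Unused Part of a Sample

The next lemma replaces symmetrisation, which would require a bound on the reverse gap.

**Lemma B.2.** Let $T$ be a configuration determined by $\omega$, and let $a\ge0$ be an $\omega$-function. Suppose that $\omega$ can be coupled with $\Pi\sim\mathrm{Poi}(nD)$ so that $T\le\Pi$. Then it can be coupled with $\Pi'\sim\mathrm{Poi}(nD)$ so that

$$T\le\Pi'\qquad\text{and}\qquad\mathbb E(\Pi'-T)[a]\le n\,\mathbb ED[a].$$

*Proof.* Call a value $o$ of $\omega$ *feasible* for a configuration $w$ if $T_o\le w$. Every $w$ has a feasible value, by the assumed coupling.

Consider all randomised rules that select a feasible value $\hat\omega$ from $\Pi$. To each rule, associate the law of $\hat\omega$ and the *excess*
$$\mathbb E(\Pi-T_{\hat\omega}-nD)[a_{\hat\omega}].$$
These pairs form a compact convex subset of a finite-dimensional space. We must show that it meets $\{\mathrm{law}(\omega)\}\times(-\infty,0]$. If it does not, separation gives numbers $\alpha_o$ and $\lambda\ge0$ such that every rule satisfies

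$$\mathbb E\alpha_{\hat\omega}+\lambda\cdot\mathrm{excess}>\mathbb E\alpha_\omega. \tag{5}$$

Select the feasible value with the smallest $\alpha_o$, breaking ties in a fixed order. The assumed coupling shows that $\mathbb E\alpha_{\hat\omega}\le\mathbb E\alpha_\omega$.

If $\hat\omega(w+e_z)=o$ and $w(z)\ge T_o(z)$, then $o$ is feasible for $w$, and hence $\hat\omega(w)=o$. By Mecke's formula,

$$\mathbb E\big[(\Pi(z)-T_o(z))\mathbf 1_{\hat\omega=o}\big]\le\mathbb E\big[\Pi(z)\mathbf 1_{\hat\omega=o,\ \Pi(z)>T_o(z)}\big]\le nD(z)\,\mathbb P(\hat\omega=o).$$

Multiplying by $a_o(z)$ and summing shows that the excess is nonpositive. This contradicts (5). ∎

### B.3 Low-information Brackets with the Sharp Constant

**Lemma B.3.** Let $1/\varepsilon\ge16$ be an integer and let $n\ge\varepsilon^{-9}k$. Let $u$ be an $\omega$-function with $|u|\le2b$, and let $\Pi'\sim\mathrm{Poi}(nD)$ be coupled with $\omega$ in any way. Put

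$$M=V_k(u)+\mathbb E(D+\Pi'/n)[|u|],\qquad r_j=2^{-j}b/\varepsilon.$$

There are finitely many random functions $\vartheta_j$, $j\ge0$, with $|\vartheta_j|\le r_j$, whose sum $v$ satisfies:

- **(a)** $\mathbb ED[v-u]\le V_k(u)+C\varepsilon M$;
- **(b)** $\mathbb E(D+\Pi'/n)[(u-v)_+]\lesssim\varepsilon M$;
- **(c)** $\sum_j\mathbb ED[|\vartheta_j|]\lesssim M$ and $\sum_jr_j\mathrm I(\vartheta_j;\omega)\lesssim\varepsilon^2nM$.

*Proof.* If $M=0$ then $u=0$, so we assume $M>0$. Put

$$A=\varepsilon^{-3},\qquad K=\varepsilon^{-4},\qquad n'=\varepsilon^{-4}k,$$

and note that $n'-k\ge8Ak$. Let $\Pi''\sim\mathrm{Poi}(nD)$ be independent of $(\omega,\Pi')$, and put $\Pi=\Pi'+\Pi''$. Then $\mathbb E\Pi[|u|]\le nM$.

Send each point of $\Pi$ independently to one of the blocks $\Pi^1,\dots,\Pi^{2K}$, with probability $n'/(2n)$ for each block, and to $\Pi^0$ otherwise. A point misses $\Pi^0$ with probability $Kn'/n\le\varepsilon$. In particular, the intensity of $\Pi^0$ lies between $nD$ and $2nD$.

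**Step 1: cutting $u$ into scales.** Define

$$\phi_j(t)=\int_0^t\min(1,|s|/r_j)\,ds,\qquad\chi_j=\phi_{j+1}-\phi_j.$$

The function $\chi_j$ is odd, $0\le\chi_j'\le\phi_j'$, and $|\chi_j(t)|\le\min(t^2/(2r_j),\,r_j/4)$. Telescoping and summing geometric series give

$$\sum_j|\chi_j(t)|\le|t|,\qquad\sum_j\min(|\chi_j(t)|,\varepsilon^2r_j)\le3\varepsilon|t|. \tag{6}$$

We have $|\phi_0(u)|\le\varepsilon|u|$. Since $u$ takes finitely many values, we can choose $J$ such that $|u-\phi_J(u)|\le\varepsilon|u|$ and $V_k(\phi_J(u))\le V_k(u)+\varepsilon M$. From now on, sums run over $0\le j<J$, and inside a measure on $\mathcal Z$ we write $\chi_j$ for $\chi_j(u)$. Then

$$\Big|u-\sum_j\chi_j(u)\Big|\le2\varepsilon|u|. \tag{7}$$

**Step 2: telescoping the transport problems.** Put $\zeta=(\omega,\Pi^1)$. Let $Q^0$ be the law of $(\zeta,W)$ when $W$ keeps each point of $\Pi^1$ with probability $k/n'$. Thus $W\sim\mathrm{Poi}(kD)$. Over laws $Q$ with the same two marginals as $Q^0$, define

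$$F_j=\max_Q\Big\{\mathbb E_Q(W/k-D)[\phi_j(u)]-\frac{r_j}{Ak}\mathrm{KL}(Q\|Q^0)\Big\}.$$

A maximiser $Q_j$ exists, because the set of couplings is compact and the objective is upper semicontinuous. Put $I_j=\mathrm{KL}(Q_j\|Q^0)$. Expectations at scale $j$ are taken under $Q_j$.

Testing $Q^0$ gives $F_0\ge-2\varepsilon M$. The choice of $J$ gives $F_J\le V_k(u)+\varepsilon M$. Testing $Q_j$ at scale $j+1$ gives

$$F_{j+1}-F_j\ge\mathbb E(W/k-D)[\chi_j]+\frac{r_jI_j}{2Ak}.$$

Define functions of $W$ by setting, on $\{W=w\}$,

$$\theta_j^\pm(z)=\mathbb E_{Q_j}\big[\chi_j(u(z))_\pm\ \big|\ W=w+e_z\big],\qquad\theta_j=\theta_j^+-\theta_j^-.$$

Then $|\theta_j|\le r_j/4$, and Mecke's formula gives $\mathbb EW[\chi_j]=k\,\mathbb ED[\theta_j]$. Summing over $j$, we obtain

$$\sum_j\Big(\mathbb ED[\theta_j-\chi_j]+\frac{r_jI_j}{2Ak}\Big)\le V_k(u)+3\varepsilon M. \tag{8}$$

**Step 3: showing that $\theta_j$ nearly dominates $\chi_j$.** Fix $j$ and drop it from the notation. Put $Y=(\Pi^1-W)/(n'-k)$, which is a nonnegative measure.

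The density $p=dQ/dQ^0$ is positive at every atom of $Q^0$. Otherwise, mixing in $Q^0$ with a small weight $s$ would gain a multiple of $s\ln(1/s)$ and lose only $O(s)$.

Fix $w$ and $z$, and take two values $\zeta,\zeta'$ whose blocks contain $w+e_z$. Moving mass from $(\zeta,w)$ and $(\zeta',w+e_z)$ to $(\zeta,w+e_z)$ and $(\zeta',w)$ preserves both marginals. The first-order condition for this move and the binomial formula give, as functions of $\zeta$,

$$\frac{p(\zeta,w+e_z)}{p(\zeta,w)}\propto e^{A\phi(u(z))/r},\qquad\frac{Q^0(\zeta,w+e_z)}{Q^0(\zeta,w)}\propto\Pi^1(z)-w(z).$$

Let $\nu_0$ be the law of $u(z)$ given $W=w$, reweighted by $Y(z)$ and normalised. Let $\nu_1$ be the law of $u(z)$ given $W=w+e_z$. We have shown that
$$d\nu_1/d\nu_0\propto e^{A\phi/r}.$$
This density is nondecreasing, so every nonincreasing function has no larger mean under $\nu_1$ than under $\nu_0$. In particular, $\theta^-(z)\le\int\chi_-\,d\nu_0$.

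By Jensen's inequality,

$$\int(\chi-\theta(z))_+\,d\nu_0\le\iint(\chi(s)-\chi(t))_+\,\nu_0(ds)\,\nu_1(dt).$$

We split the double integral in two.

- Where $\chi(s)-\chi(t)\le\varepsilon^2r$, the integrand is at most $\min(\chi(s)_+,\varepsilon^2r)+\min(\chi(t)_-,\varepsilon^2r)$. The second term is nonincreasing in $t$, so this part contributes at most $\int\min(|\chi|,\varepsilon^2r)\,d\nu_0$.
- Elsewhere $\phi(s)-\phi(t)>\varepsilon^2r$, so $\nu_0(ds)\nu_1(dt)\le e^{-1/\varepsilon}\nu_1(ds)\nu_0(dt)$. This part contributes at most $\varepsilon(\theta^+(z)+\int\chi_-\,d\nu_0)$.

Multiply by $\mathbb E[Y(z)\mid W=w]$, sum over $z$ and average over $w$. We get

$$\mathbb EY[\theta^-]\le\mathbb EY[\chi_-],\qquad \mathbb EY[(\chi-\theta)_+]\le\mathbb EY\big[\min(|\chi|,\varepsilon^2r)+\varepsilon\theta^++\varepsilon\chi_-\big]. \tag{9}$$

Every nonnegative $\omega$-function $\psi$ satisfies $\mathbb EY[\psi]\le\mathbb E\Pi[\psi]/n$. Under $Q^0$, the configuration $\Pi^1-W$ has law $\mathrm{Poi}((n'-k)D)$ and is independent of $W$. Hence (3), with reference $Q^0$, and (9) give

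$$\mathbb ED[\theta^-]\le\frac2n\mathbb E\Pi[\chi_-]+\frac{rI}{4Ak},\qquad\mathbb EY[\theta^+]\le2\mathbb ED[\theta^+]+\frac{rI}{8Ak}. \tag{10}$$

Insert the first bound of (10) into (8) and use (6). This gives $\sum_j(\mathbb ED[\theta_j^+]+r_jI_j/(4Ak))\lesssim M$. Using (10) once more,

$$\sum_j\mathbb ED[\theta_j^++\theta_j^-]\lesssim M,\qquad\sum_jr_jI_j\lesssim AkM. \tag{11}$$

Now (6) and (9)–(11) yield $\sum_j\mathbb EY[(\chi_j-\theta_j)_+]\lesssim\varepsilon M$.

Extend $Q$ and $Q^0$ by drawing $W$ given $\zeta$, independently of all other variables. Under the extended $Q^0$, given $(\omega,\Pi,W)$, the configuration $\Pi^1-W$ is a thinning of $\Pi-W$ with probability $(n'-k)/(2n-k)$. By (3),

$$\frac1{2n}\mathbb E(\Pi-W)[(\chi-\theta)_+]\le2\mathbb EY[(\chi-\theta)_+]+\frac{2rI}{n'-k}.$$

Since $Ak/n'=\varepsilon$, we conclude that

$$\sum_j\mathbb E(\Pi-W)[(\chi_j-\theta_j)_+]\lesssim\varepsilon nM. \tag{12}$$

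**Step 4: removing the dependence on the sample.** The function $\theta_j$ is computed from points of $\Pi$, so it may carry much information about $\omega$. We replace it by a nearby function that carries little.

Fix $j$ again. For $1\le i\le2K$, draw $W^i$ from the kernel $Q(\cdot\mid\omega,\Pi^i)$, conditionally independently. Let $\theta^i$ be the function defined from $W^i$ as in Step 2. Put

$$\bar\theta=\frac1K\sum_{i\le K}\theta^i,\qquad\bar\theta'=\frac1K\sum_{i>K}\theta^i.$$

If the kernel of $Q^0$ were used instead, $\Pi^0,W^1,\dots,W^{2K}$ would be independent. The KL divergence of our construction from that one is $2KI$. Hence
$$\mathrm I(\bar\theta;\bar\theta')\le2KI,\qquad\mathrm I(\bar\theta;\Pi^0)\le2KI.$$

Draw $\tilde\theta$ from the conditional law of $\bar\theta'$ given $\bar\theta$, using fresh randomness. Then $(\bar\theta,\tilde\theta)$ has the law of $(\bar\theta,\bar\theta')$, and

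$$\mathrm I(\tilde\theta;\text{all earlier variables})\le2KI,\qquad\mathrm I\big((\bar\theta,\tilde\theta);\Pi^0\big)\le2KI. \tag{13}$$

Let $\sigma(t)=\mathrm{sign}(t)(|t|-\varepsilon^2r)_+$, and define $\vartheta=\sigma(\tilde\theta)$. Claim (c) follows from (11) and (13), because $KAk\le\varepsilon^2n$.

**Step 5: checking (a) and (b).** Call a quantity indexed by $j$ *negligible* if its sum over $j$ is $\lesssim\varepsilon M$. The following quantities are negligible:

$$\varepsilon\mathbb ED[|\theta|],\quad\frac{KrI}n,\quad\frac{\varepsilon\,\mathbb E\Pi[|\chi|]}n,\quad\frac{\mathbb E\Pi[\min(|\chi|,\varepsilon^2r)]}n,\quad\frac{\mathbb E\Pi^0[(\chi-\bar\theta)_+]}n.$$

The first four are controlled by (6) and (11). For the last one, use (12), convexity and $\Pi^0\le\Pi-W^i$.

The functions $\theta^i$ are exchangeable, so

$$\mathbb ED[(\bar\theta-\tilde\theta)^2]\le\frac4K\mathbb ED[\theta^2]\le\frac rK\mathbb ED[|\theta|].$$

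For all real $s$ and $t$,
$$|\sigma(s)-\sigma(t)|\le\frac{(s-t)^2}{\varepsilon^3r}+\varepsilon(|s|+|t|),$$
because the left-hand side is at most $|s-t|$ and vanishes unless $|s|+|t|>\varepsilon^2r$. Thus $\Delta=|\vartheta-\sigma(\bar\theta)|$ satisfies $\mathbb ED[\Delta]\le3\varepsilon\mathbb ED[|\theta|]$, which is negligible. By (3) and (13), $\mathbb E\Pi^0[\Delta]/n$ is negligible too.

Since $\sigma$ is nondecreasing and 1-Lipschitz,

$$(\chi-\vartheta)_+\le\min(|\chi|,\varepsilon^2r)+(\chi-\bar\theta)_++\Delta.$$

So $\mathbb E\Pi^0[(\chi-\vartheta)_+]/n$ is negligible. On the other blocks, (3) and (13) give

$$\mathbb E(\Pi-\Pi^0)[|\chi|+|\vartheta|]\le\varepsilon\mathbb E\Pi[|\chi|]+4\varepsilon n\,\mathbb ED[|\theta|]+2KrI.$$

Hence $\mathbb E\Pi[(\chi-\vartheta)_+]/n$ is negligible.

Because $\Pi''$ is independent of $\omega$, (13) gives $\mathrm I(\Pi'';(\omega,\vartheta))\le2KI$. Applying (3) to $\Pi''\le\Pi$ shows that $\mathbb ED[(\chi-\vartheta)_+]$ is negligible. Together with (7), this proves (b).

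Finally,

$$\vartheta\le\bar\theta+\Delta+\min(\bar\theta_-,\varepsilon^2r),\qquad \min(\bar\theta_-,\varepsilon^2r)\le\min(|\chi|,\varepsilon^2r)+(\chi-\bar\theta)_+.$$

The second inequality shows that $\min(\bar\theta_-,\varepsilon^2r)$ has negligible mean under $\Pi^0/n$. By (3) and (13), the same holds under $D$. Therefore $\mathbb ED[\vartheta]$ exceeds $\mathbb ED[\theta]$ by at most a negligible amount. Claim (a) now follows from (7) and (8). ∎

## C Postponed Proofs

### C.1 Proof of Proposition 3.1 and Theorem 3.2

Fix $t$. The expression in Definition 2.1 is convex in $\eta$ and affine in $x$. By the minimax theorem and the Donsker–Varadhan formula, its infimum over $\eta$ equals

$$\max_{x\in\mathcal X}\Big\{(D-x)[\ell_\rho]-\frac tn\ln\big(\delta G_\pi(x)\big)\Big\}.$$

The function in braces is concave in $x$ and affine in $t$. Exchanging the maximum with the infimum over $t>0$ proves Proposition 3.1.

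For $\theta\in\Theta$,
$$\ln\mathbb Ee^{n(D-P_S)[\theta]}\le nD[e^{-\theta}-1+\theta]\le nD[\theta^2].$$
Sampling without replacement does not increase this moment (Hoeffding, 1963, Theorem 4). Thus $\mathbb EG_\pi(P_S)\le1$. By Markov's inequality, $x=P_S$ is feasible in Proposition 3.1 with probability at least $1-\delta$. ∎

### C.2 Proof of Theorem 4.2

If $b<1$, the conclusion holds for every probability measure $x$, so we assume $b\ge1$. Let $1/\varepsilon=\lceil C_0\Lambda/\gamma\rceil$, where $C_0\ge16$ is a sufficiently large universal constant. Put $k=\varepsilon^{-2}m$ and assume $n\ge\varepsilon^{-11}m$. Suppose, for a contradiction, that every prior fails with probability greater than $\delta$.

**Step 1: finding one measure that defeats all priors.** Consider the nonnegative measures $\mu$ on the compact set

$$\Big\{(S,x):\ x\in\mathcal X_\Lambda(S),\ \sup_{f\in\mathcal F}x[f]\ge1+\gamma\Big\}$$

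whose first marginal is at most $D^n$. They form a weakly compact convex set.

For any $\pi$, choosing a violating $x$ for each failing $S$ gives a measure $\mu$ with $\int(2-\delta G_\pi(x))\,d\mu>\delta$. This integral is affine in each of $\pi$ and $\mu$. By the minimax theorem, a single $\mu$ makes it at least $\delta$ for every $\pi$, and in particular for every Dirac prior.

We can therefore define $S\sim D^n$, an event $\mathcal E_0$ of probability at least $\delta/2$, and on this event a measure $X\in\mathcal X_\Lambda(S)$ with $\sup_{f}X[f]\ge1+\gamma$, such that

$$\mathbb E\big[e^{n(X-D)[\theta]-nD[\theta^2]}\ \big|\ \mathcal E_0\big]\le2/\delta\le e^\kappa\qquad\text{for all }\theta\in\Theta. \tag{14}$$

Here we used $\Theta=-\Theta$.

Let $N$ be an independent Poisson variable with mean $n$, and put $\mathcal E=\mathcal E_0\cap\{N\ge n\}$. Since $n$ is a median of $N$,
$$q:=\mathbb P(\mathcal E)\ge\delta/4=e^{-\kappa}.$$
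Inequality (14) also holds given $\mathcal E$. Continue $S$ by independent draws from $D$, and let $\Pi\sim\mathrm{Poi}(nD)$ consist of the first $N$ points. On $\mathcal E$ we have $nP_S\le\Pi$.

On $\mathcal E$, choose $f$ from a fixed finite net of $\mathcal F$ so that $X[f]\ge1+\gamma/2$. Off $\mathcal E$, set $X=D$ and $f=0$.

**Step 2: rounding the measure.** Write $X=X_0+\Lambda X_1$ with $X_0=\min(X,\Lambda D)$, so that $0\le X_1\le P_S$. Form $T$ by keeping each sample point $z$ independently with probability $X_1(z)/P_S(z)$. Then $T\le\Pi$, since $T=0$ off $\mathcal E$. Put

$$\omega=(\mathbf 1_{\mathcal E},f,T),\qquad\bar X=\mathbb E[X_0\mid\omega]+\Lambda T/n.$$

The measure $\bar X$ is determined by $\omega$. It satisfies $0\le\bar X\le\Lambda(D+T/n)$ and

$$\mathbb E(\bar X-D)[f]=\mathbb EX[f]\ge(1+\gamma/2)q. \tag{15}$$

Let $\theta\in\Theta$ be random and put $I=\mathrm I(\theta;\omega)$. To estimate $\mathbb E\bar X[\theta]$, we may take $\theta$ independent of the other variables given $\omega$. The Donsker–Varadhan inequality given $\mathcal E$, together with (14), yields

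$$n\mathbb E(X-D)[\theta]\le I+q\kappa+n\mathbb ED[\theta^2].$$

Next apply (2), with the reference law that makes $T$ and $\theta$ independent given $(S,X_1)$, and then apply (3) to the sample:

$$\mathbb E(T-nX_1)[\theta]\le I+n\mathbb EP_S[\theta^2]\le2I+2n\mathbb ED[\theta^2].$$

Combining these bounds and rescaling, we find that every random $\theta$ with $|\theta|\le r$ satisfies

$$\mathbb E(\bar X-D)[\theta]\le3\Lambda\left(\frac{r\,(\mathrm I(\theta;\omega)+q\kappa)}{\varepsilon n}+\frac\varepsilon r\mathbb ED[\theta^2]\right). \tag{16}$$

**Step 3: using the hypothesis on $\mathcal F$.** We claim that

$$V_l(f)\le q\big(1+C\sqrt{m/l}\big)\qquad\text{for all }l\ge m. \tag{17}$$

Couple $\omega$ with $W\sim\mathrm{Poi}(lD)$. Let $N'$ be the number of points of $W$, and put $\Sigma=\sup_{f'\in\mathcal F}W[f']$. The hypothesis and the monotonicity properties after Theorem A.2 give $\mathbb E[\Sigma\mid N']\le N'+m$.

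Put $s=\sqrt{m/l}$, $t=s/b$ and $\tau=t(1+3s)\le4s$. Theorem A.2 gives $\ln\mathbb E[e^{t\Sigma}\mid N']\le(N'+m)\tau$. Hence

$$\ln\mathbb Ee^{t\Sigma}\le m\tau+l(e^\tau-1)\le lt(1+Cs).$$

Since $\ln(1/q)\le\kappa$ and $\kappa/t=ls$, Jensen's inequality gives

$$\mathbb E[\Sigma\mid\mathcal E]\le t^{-1}\big(\kappa+\ln\mathbb Ee^{t\Sigma}\big)\le l(1+Cs).$$

As $W[f]\le\mathbf 1_{\mathcal E}\Sigma$ and $D[f]=0$, this proves (17).

**Step 4: removing the chaining part.** By (17) and $\mathbb ED[f^2]\le qb$, the right-hand side in Lemma B.1 is $\lesssim q$. Write $f=g+u$ as in that lemma, with $g=\sum_j\mathbb E[\theta_j\mid\omega]$.

Apply (2) to each $-\theta_j$ with $\Xi\sim\mathrm{Poi}(kD)$, drawing $\theta_j$ independently of $\Xi$ given $\omega$. Since $k=\varepsilon^{-2}m$, this gives $V_k(-g)\lesssim\varepsilon q$. Applying (16) to each $\theta_j$, and using $b\kappa=m$, gives $\mathbb E(\bar X-D)[g]\lesssim\Lambda\varepsilon q$. With (15) and (17), and for $C_0$ large enough, we obtain

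$$\mathbb ED[|u|]\lesssim q,\qquad V_k(u)\le(1+C\varepsilon)q,\qquad\mathbb E(\bar X-D)[u]\ge(1+\gamma/4)q. \tag{18}$$

**Step 5: refreshing the sample.** Apply Lemma B.2 to the configuration $T\mathbf 1_{u>0}$ with $a=u_-$. Under the resulting coupling, the Poisson sum of $u$ has mean at least $\mathbb ET[u_+]-n\mathbb ED[u_-]$. This mean is also at most $nV_n(u)+n\mathbb ED[u]$. Since $V_n\le V_k$,

$$\mathbb ET[u_+]/n\le V_k(u)+\mathbb ED[u_+]\lesssim q.$$

By (18) we have $\mathbb E\bar X[u]\ge\mathbb ED[u]$. The definition of $\bar X$ then gives

$$\Lambda\,\mathbb ET[u_-]/n\le\Lambda\,\mathbb E(D+T/n)[u_+]+\mathbb ED[|u|]\lesssim\Lambda q.$$

Now apply Lemma B.2 to $T$ with $a=|u|$. We obtain $\Pi'\sim\mathrm{Poi}(nD)$, coupled with $\omega$, such that

$$\bar X\le\Lambda(D+\Pi'/n),\qquad\mathbb E\Pi'[|u|]/n\lesssim q.$$

**Step 6: deriving the contradiction.** Apply Lemma B.3 to $u$ and $\Pi'$. Here $M\lesssim q$. Write

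$$\mathbb E(\bar X-D)[u]=\mathbb ED[v-u]+\mathbb E\bar X[u-v]+\mathbb E(\bar X-D)[v].$$

We bound the three terms in turn.

- By (a) and (18), the first is at most $(1+C\varepsilon)q$.
- By (b), the second is $\lesssim\Lambda\varepsilon q$.
- For the third, apply (16) to each $\vartheta_j$. Using (c), $\vartheta_j^2\le r_j|\vartheta_j|$ and $\sum_jr_j\kappa\le2m/\varepsilon$, we find that it is $\lesssim\Lambda\varepsilon q$.

Thus $\mathbb E(\bar X-D)[u]\le(1+C\Lambda\varepsilon)q$, with $C$ independent of $C_0$. For $C_0$ large enough this contradicts (18), because $q>0$. ∎

### C.3 Proof of Theorem 4.1

Put $\gamma_0=\gamma/8$, and take $c\le8^{-4}$. Let $\mathcal F$ consist of $0$ and the functions

$$f_\rho=\frac{R(\rho)-\ell_\rho}{B(\rho)+\gamma_0\beta(\rho)},\qquad B(\rho)<\infty.$$

These functions are centred. Both $D[f^2]$ and $|f|$ are at most $m/(\gamma_0^2\kappa)$.

Let $\Phi=\sup_{f\in\mathcal F}P_{S'}[f]$ with $S'\sim D^m$, and put $\mu=\mathbb E\Phi$. By hypothesis, $\mathbb P(\Phi>1)\le\gamma_0^4$. Since $\kappa\ge1$, Theorem A.2 gives $\mathrm{Var}\,\Phi\le(1+2\mu)/\gamma_0^2$. If $\mu>1$, Cantelli's inequality gives

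$$(\mu-1)^2\le\frac{\gamma_0^4}{1-\gamma_0^4}\,\mathrm{Var}\,\Phi\le4\gamma_0^2\mu.$$

In all cases, $\mu\le1+4\gamma_0$.

The expected supremum of the empirical averages is nonincreasing in the sample size. Theorem 4.2 therefore applies to $\mathcal F/(1+4\gamma_0)$, with $\lceil m/\gamma_0^2\rceil$ in place of $m$ and $\gamma_0$ in place of $\gamma$. Its condition on $n$ holds when $c$ is small enough.

For a probability measure $x$, we have $x[R(\rho)-\ell_\rho]=(D-x)[\ell_\rho]$. By Proposition 3.1, with probability at least $1-\delta$ and for all $\rho$,

$$\mathrm{PB}_\pi(\rho;\mathcal X_\Lambda(S))\le(1+\gamma_0)(1+4\gamma_0)\big(B(\rho)+\gamma_0\beta(\rho)\big)\le(1+\gamma)B(\rho)+\gamma\beta(\rho).\qquad∎$$

### C.4 Proofs of Corollaries 5.1 and 5.2

For Corollary 5.1, apply Theorem 4.1 with $B=(1-1/a)R+\xi/a$ and $\gamma=1/(4a)$. Since $\mathrm{Var}_D(\ell_\rho)\le R(\rho)$, we have $\beta\le R+5\kappa/(4m)$. Hence

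$$(1+\gamma)B+\gamma\beta\le\Big(1-\frac1{2a}\Big)R+\frac{5\xi}{4a}+\frac{5\kappa}{16am},$$

which implies the claim.

For Corollary 5.2, apply Theorem 4.1 to $D=P_U$ on the support of $U$. Its conclusion holds for at least one sample $S$. The set of probability measures $x\le\Lambda P_U$ is contained in $\mathcal X_\Lambda(S)$, and $\mathrm{PB}_\pi(\rho;\mathcal X)$ is nondecreasing in $\mathcal X$. ∎
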